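# Minimax Rates for Differentially Private Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the persistence diagrams of the $L^1$-distance to measure (DTM) of $n$ points in a ball of $\mathbb R^d$ can be released under $\epsilon$-differential privacy. Kang, Kim, Sohn and Awan obtained bottleneck error $\tilde O_p(1/(n\epsilon)+n^{-1/d})$ for a fixed distribution with a finite diagram, together with a lower bound of order $1/(n\epsilon)$. We show that the minimax error over all data sets is $(n\epsilon)^{-\min\{1,(d+3)/(2d)\}}$, up to constants for $d\le2$ and up to logarithms for $d\ge3$. Over all distributions, the minimax error is this quantity plus $n^{-1/2}$. In particular, privacy error $\tilde O(1/(n\epsilon))$ is uniformly attainable if and only if $d\le3$. The upper bound comes from a multiscale exponential mechanism. The lower bound, which also covers approximate privacy, reconstructs records from the zeroth persistence diagram alone.

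## 1. Introduction

Persistence diagrams summarize the clusters, loops and voids of a data set across scales. When they are built from the distance to measure (DTM) of Chazal et al. (2011), they resist outliers and are amenable to statistical inference (Chazal et al., 2016b, 2018). If the records belong to individuals, publishing a diagram also calls for a formal guarantee such as differential privacy (DP; Dwork et al., 2006).

Kang et al. (2024) brought the two subjects together. They showed that $L^1$-DTM diagrams have sensitivity $O(1/n)$ and privatized them with the exponential mechanism. Their main theorem bounds the distance to the population diagrams, summed over degrees $0,\dots,\ell$, by
$$\tilde O_p\Big(\frac{(\ell+1)^2}{n\epsilon}+\frac{\ell+1}{n^{1/d}}\Big).\tag{1.1}$$
(For $d=1$, the underlying Wasserstein estimate gives $n^{-1/2}$ in the last term.) They also proved that no mechanism has error $o_p(1/(n\epsilon))$ on all data sets. Their mechanism outputs at most $\log n$ points per degree, and the proof of (1.1) assumes that the population diagram eventually fits within this size. So the upper bound concerns one fixed distribution, the lower bound concerns the worst case, and the minimax rate is left open.

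We know of no later improvement for diagrams, but general release mechanisms give uniform bounds. Private measures that are accurate in Wasserstein distance (He et al., 2023; Boedihardjo et al., 2024) give $\tilde O((n\epsilon)^{-1/d})$. The query release theorem of Fitzsimons (2026), combined with Lemma 2 below and a discretization, gives $\tilde O((n\epsilon)^{-1/2})$. The closest result is that of Ding et al. (2026), who found the exponent $\min\{1,(d+3)/(2d)\}$ for releasing averages of ReLU networks under approximate DP. Lower bounds for such linear statistics do not transfer directly to diagrams, because a diagram keeps only an unlabeled collection of critical values and forgets where they occur.

**Our Contributions:** We identify the minimax exponent in every dimension, with no assumption on the data beyond boundedness.

- We give an $\epsilon$-DP mechanism whose expected error on every data set is $O(1/(n\epsilon))$ for $d\le2$ and $\tilde O((n\epsilon)^{-(d+3)/(2d)})$ for $d\ge3$. One release serves all degrees and all resolutions.
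- We prove that these rates are optimal, up to logarithms when $d\ge3$, even for degree zero and approximate DP. For $d\ge4$, this raises the known lower bound by a power of $n\epsilon$.
- We show that the minimax error for population diagrams is larger by an additive $n^{-1/2}$. A variant of the mechanism also keeps the term $\tilde O(1/(n\epsilon))$ of (1.1) whenever the population diagram is finite.

**Organization:** Section 2 fixes the setting. Section 3 develops the approximation results behind the mechanism. Section 4 presents the mechanism and both bounds, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Preliminaries

**Notation.** We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$ with $C$ depending only on $d$. The letters $c,C$ denote such positive constants, and $\tilde O$ also hides logarithms. The closed Euclidean ball of radius $r$ around $x$ is $B(x,r)$, and $B_r=B(0,r)$. The unit mass at $y$ is $[y]$, and $\|\nu\|_1$ is the total variation norm of a signed measure.

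Data lie in $E=B_1$. By scaling, the results extend to any bounded domain with nonempty interior. A data set $D\in E^n$ has empirical measure $\mu_D$. Throughout,
$$\theta=\frac{d+3}{2d}.$$

### 2.1 The DTM and Its Persistence Diagrams

For a probability measure $\mu$ on $E$, let $q_x$ be the quantile function of $|x-Y|$ with $Y\sim\mu$. The $L^1$-DTM at resolution $m\in(0,1)$ is
$$f_\mu(x)=\frac1m\int_0^m q_x(s)\,ds.$$
If $m=k/n$, then $f_{\mu_D}(x)$ is the mean distance from $x$ to its $k$ nearest records.

Let $\mathrm{Dgm}_q(f)$ be the $q$th persistence diagram of the sublevel sets of $f$, over a fixed field. Put $\mathcal P_q(\mu)=\mathrm{Dgm}_q(f_\mu)$. Moving $x$ straight toward $E$ decreases its distance to every point of $E$, so we may restrict $f_\mu$ to $E$. Diagrams of degree $q\ge d$ are empty. We write $\mathcal P(\mu)=(\mathcal P_q(\mu))_{q<d}$ and $\mathcal P(D)=\mathcal P(\mu_D)$.

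The bottleneck distance $\mathrm d_B$ is the infimum, over matchings, of the largest $\ell_\infty$ displacement, where points may be matched to the diagonal. For tuples we take the maximum over $q$. Taking the sum would change only constants. For continuous $f,g$ on a closed ball, the stability theorem (Cohen-Steiner et al., 2007; Chazal et al., 2016a) gives
$$\mathrm d_B(\mathrm{Dgm}_q(f),\mathrm{Dgm}_q(g))\le\|f-g\|_\infty.\tag{2.1}$$

### 2.2 Differential Privacy

Let $H$ be the Hamming distance on $E^n$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(D)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in S)+\delta$$
for all events $S$ whenever $H(D,D')\le1$. It is $\epsilon$-DP if $\delta=0$. Privacy budgets add under adaptive composition.

**Proposition 1 (Exponential mechanism: McSherry and Talwar, 2007).** *Let $\pi$ be a probability distribution on a countable set. Let $\mathrm{loss}_D(y)\ge0$ change by at most $\Delta$ when one record changes. Drawing $Y=y$ with probability proportional to $\pi(y)\exp(-\epsilon\,\mathrm{loss}_D(y)/(2\Delta))$ is $\epsilon$-DP.*

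By the Gibbs variational principle, this $Y$ satisfies, for every $y$,
$$\mathbb E\,\mathrm{loss}_D(Y)\le \mathrm{loss}_D(y)+\frac{2\Delta}{\epsilon}\log\frac1{\pi(y)}.\tag{2.2}$$

## 3. Approximation of Persistence Diagrams in the Bottleneck Distance

Wasserstein stability tests a measure against all Lipschitz functions, but the DTM depends only on integrals of cones. For a signed measure $\nu$ on $E$, define
$$\|\nu\|_\wedge=\sup_{x\in E,\ 0\le t\le2}\Big|\int(t-|x-y|)_+\,d\nu(y)\Big|.$$
Note that $\|\nu\|_\wedge\le2\|\nu\|_1$.

**Lemma 2.** *Probability measures on $E$ satisfy $\mathrm d_B(\mathcal P(\mu),\mathcal P(\mu'))\le\|\mu-\mu'\|_\wedge/m$. If $D\sim\mu^{\otimes n}$, then $\mathbb E\|\mu_D-\mu\|_\wedge\lesssim n^{-1/2}$.*

This is a routine consequence of the formula of Rockafellar and Uryasev (2000) for tail averages. Parametric rates for the nonprivate DTM appear in Chazal et al. (2016b, 2018). The next result shows that well-chosen points approximate a measure better than random ones.

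**Proposition 3.** *For every probability measure $\mu$ on $E$ and every $N\ge2$, some probability measure $\mu'$ on $E$ with at most $N$ atoms satisfies*
$$\|\mu-\mu'\|_\wedge\lesssim N^{-\theta}\sqrt{\log N}.$$
*If $d\ge4$, one can take $\mu'$ to be the empirical measure of $N$ points.*

The exponent is the one known from the approximation of zonoids by zonotopes (Bourgain and Lindenstrauss, 1988; Matoušek, 1996). The proof adapts Matoušek's method to cones.

**Corollary 4.** *For each real $k>0$, the set $\{\nu:\|\nu\|_1\le1\}$ has a subset $\mathcal N_k$ of size at most $e^k$ that covers it in $\|\cdot\|_\wedge$ with radius*
$$\mathrm{rad}(k)=Ck^{-\theta}\log^{\theta+1/2}(2+k).$$

## 4. A Multiscale Exponential Mechanism and Its Optimality

From now on, $0<\epsilon\le1$ and $n\epsilon\ge4$.

### 4.1 Construction of the Mechanism

Selecting once from a net, as in Blum et al. (2013), loses a power of $n\epsilon$ in the standard analysis. We select repeatedly, and each round halves the mass that remains unexplained. For $a\ge0$, let
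$$\phi_a(\nu)=\inf\{\|\nu'\|_1:\ \|\nu-\nu'\|_\wedge\le a\}.$$
This score is a relaxed $K$-norm (Hardt and Talwar, 2010), in the manner of smoothed inverse sensitivity (Asi and Duchi, 2020). Iterative shrinking is familiar from private mean estimation (Biswas et al., 2020).

Put $T=\lceil\log_2(n\epsilon)\rceil$ and $\rho_j=2^{1-j}$. For $0\le j<T$, set
$$\epsilon_j=\begin{cases}\epsilon/(2(T-j)^2),&d\le2,\\ \epsilon/T,&d=3,\\ \epsilon/(2(j+1)^2),&d\ge4,\end{cases}\qquad k_j=\frac{n\epsilon_j\rho_j}{16}.$$
Let $a_0=0$ and $a_{j+1}=a_j+\rho_j\,\mathrm{rad}(k_j)$. The mechanism has three steps.

1. Start with the zero measure $\sigma_0$.
2. For $j=0,\dots,T-1$, draw $\sigma_{j+1}$ from $\sigma_j+\rho_j\mathcal N_{k_j}$, giving $\sigma$ probability proportional to $\exp(-n\epsilon_j\phi_{a_{j+1}}(\mu_D-\sigma)/4)$.
3. Choose a finitely supported probability measure $\hat\mu$ on $E$ that minimizes $\|\hat\mu-\sigma_T\|_\wedge$ to within $1/(n\epsilon)$. Release $\mathcal P_{\rm DP}=\mathcal P(\hat\mu)$.

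The measure $\hat\mu$ does not depend on $m$.

### 4.2 Upper Bounds on the Error

Define
$$r_d(N)=\begin{cases}N^{-1},&d\le2,\\ N^{-1}\log^{7/2}N,&d=3,\\ N^{-\theta}\log^{\theta+1/2}N,&d\ge4.\end{cases}$$

**Theorem 5 (Upper bound).** *The mechanism is $\epsilon$-DP. For every $m\in(0,1)$,*
$$\sup_{D\in E^n}\mathbb E\,\mathrm d_B(\mathcal P_{\rm DP},\mathcal P(D))\lesssim\frac{r_d(n\epsilon)}m,$$
$$\sup_\mu\ \mathbb E_{D\sim\mu^{\otimes n}}\,\mathrm d_B(\mathcal P_{\rm DP},\mathcal P(\mu))\lesssim\frac{n^{-1/2}+r_d(n\epsilon)}m.$$

One further selection, using the utility function of Kang et al. (2024), adapts to small diagrams.

**Corollary 6.** *For each $m$, there is an $\epsilon$-DP mechanism that satisfies both bounds of Theorem 5 and has the following property. For every $M$ and every $\mu$ whose diagrams have at most $M$ points each,*
$$\mathbb E\,\mathrm d_B(\mathcal P_{\rm DP},\mathcal P(\mu))\lesssim\frac1m\Big(\frac1{\sqrt n}+\frac{M\log(n\epsilon)}{n\epsilon}\Big).$$

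### 4.3 Lower Bounds on the Error

**Theorem 7 (Lower bound).** *There are $c,C>0$, depending only on $d$, with the following property. If $m\le1/2$, $mn\epsilon\ge C$ and $0\le\delta\le c\epsilon$, then every $(\epsilon,\delta)$-DP mechanism $\mathcal M$ satisfies*
$$\sup_{D\in E^n}\mathbb E\,\mathrm d_B(\mathcal M(D),\mathcal P_0(D))\ge c\,(mn\epsilon)^{-\min\{1,\theta\}},$$
$$\sup_\mu\ \mathbb E_{D\sim\mu^{\otimes n}}\,\mathrm d_B(\mathcal M(D),\mathcal P_0(\mu))\ge c\big((mn)^{-1/2}+(mn\epsilon)^{-\min\{1,\theta\}}\big).$$

For fixed $m\le1/2$, Theorems 5 and 7 give the rates stated in the abstract.

The substantial case is $d\ge4$. We build a DTM with about $R^d$ local minima on a lattice of mesh $1/R$, where $R^d$ has order $mn\epsilon$. A smooth perturbation spreads their birth–death pairs in the plane, so that most minima can be recognized from their positions in the diagram. We then hide on the order of $R^d$ signs in groups of $O(1/\epsilon)$ records. Together the signs move a typical birth time by about $R^{-(d+3)/2}$. A diagram with much smaller error would reveal almost all of them, contradicting privacy. This last step is a linear reconstruction attack, as in Dinur and Nissim (2003), Kasiviswanathan et al. (2010) and Muthukrishnan and Nikolov (2012).

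**Remark 8.** For $d\ge4$, the construction gives diagrams with $R^d/2$ points of persistence $\gtrsim R^{-2}$. Any method that outputs at most $M$ points therefore has error $\gtrsim M^{-2/d}$ for some $\mu$. So (1.1) cannot be made uniform with $M=\log n$.

## 5. Discussion

The worst-case cost of privatizing a DTM diagram is that of a single average, up to logarithms, in dimensions one to three. From dimension four onward it is polynomially larger. For fixed $\epsilon$ and $m\le 1/2$, the population rate is exactly $n^{-1/2}$ in every dimension.

Several questions remain. For $d\ge3$, our bounds on the privacy term differ by logarithmic factors. The dependence on $m$ is matched only in the privacy term for $d\le3$. The lower bound is proved for degree zero, and hence for any loss that includes that degree, but not for each higher degree separately. Finally, the mechanism searches exponentially large nets, and we make no claim of computational efficiency.

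## Appendix A. Two Facts on Zeroth Persistence Diagrams

**Lemma 9.** *Let $f$ be continuous on a closed ball.*

*(a) Let $C$ be a closed cube in its interior, with $b=\min_Cf<t_1=\min_{\partial C}f$. Suppose a path on which $f\le t_2$ joins a minimizer of $f$ on $C$ to a point where $f<b$. Then $\mathrm{Dgm}_0(f)$ contains a point $(b,t)$ with $t_1\le t\le t_2$.*

*(b) Suppose $\{f\le s\}$ is covered by $N$ sets, and any two points $x,x'$ of one set are joined by a path on which $f\le\max\{f(x),f(x')\}+p$. Then at most $N$ points of $\mathrm{Dgm}_0(f)$ have birth below $s$ and persistence above $p$.*

**Proof.** Suppose first that $f$ is piecewise linear with distinct vertex values. By the elder rule, diagram points correspond to local minima, and a local minimum dies at the first level at which it is joined to a lower point. For (a), use the lowest point of the component of $\{f<t_1\}$ that contains the given minimizer. This component lies in $C$. For (b), if two local minima lie in one set, the higher one has persistence at most $p$.

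Approximating a general $f$ uniformly by such functions preserves these arguments up to arbitrarily small errors. The claims pass to the limit by (2.1), since a diagram has finitely many points above any positive persistence. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proofs of the Results in Section 3

**Proof of Lemma 2.** We have
$$\int(t-|x-y|)_+\,d\mu(y)=\int_0^1(t-q_x(s))_+\,ds\ge\int_0^m(t-q_x(s))\,ds,$$
with equality when $t$ is an $m$-quantile of $|x-Y|$. Hence, for $x\in E$,
$$f_\mu(x)=\max_{0\le t\le2}\Big\{t-\frac1m\int(t-|x-y|)_+\,d\mu(y)\Big\}.\tag{B.1}$$
The first claim follows from (2.1). The cones are uniformly bounded and Lipschitz in $(x,t)$, so they have uniform $\eta$-nets of size $O(\eta^{-d-1})$. Dudley's entropy bound gives the second claim. ∎

Proposition 3 follows by iterating a rounding step.

**Lemma 10.** *Let $Y\subset E$ have $N\ge C$ points. Let $w_y\in I_y$ for $y\in Y$, where each $I_y$ is a closed interval of length at most $\eta$. Then there are $w'_y\in I_y$ with the same sum, at least $cN$ of which are endpoints, such that*
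$$\Big\|\sum_y(w'_y-w_y)[y]\Big\|_\wedge\lesssim\eta N^{1-\theta}\sqrt{\log N}.$$

**Proof.** We use the spanning path theorem (Chazelle and Welzl, 1989; see Matoušek, 1999, Section 5.4). It says that if a set system on $N$ points has dual shatter function $O(k^d)$ with $d>1$, the points can be ordered so that each set separates $O(N^{1-1/d})$ consecutive pairs. This applies to balls and half-spaces in $\mathbb R^d$. For $d=1$, use the natural order.

Cut the order into $\lfloor N/(d+2)\rfloor$ groups of $d+2$ consecutive points. Each ball or half-space splits $O(N^{1-1/d})$ groups. Integrating this count over coordinate half-spaces shows that the group diameters sum to $O(N^{1-1/d})$. So at least half of the groups have diameter $O(N^{-1/d})$. We modify only those.

Each such group $G$ carries a nonzero signed measure that annihilates affine functions. The line through the weights in this direction meets $\prod_{y\in G}I_y$ in a segment. Independently for each group, move the weights to a random endpoint of the segment, so that the displacement $\nu_G$ has mean zero. The sum of the weights is preserved, and at least one weight per group reaches an endpoint.

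Consider the seminorm $s(\varphi)=(\sum_G\max|\int\varphi\,d\nu_G|^2)^{1/2}$, where the maximum is over the two outcomes. For a unit vector $v$ and $\varphi(y)=|v\cdot(y-x)|$, only groups split by a half-space contribute. Hence
$$s(\varphi)\lesssim\eta N^{-1/d}\,(N^{1-1/d})^{1/2}=\eta N^{1-\theta}.$$
Averaging over $v$ gives the same bound for $|y-x|$. On a group not split by $B(x,t)$, the cone $(t-|x-y|)_+$ equals either $0$ or $t-|x-y|$. The split groups contribute as before. So every cone has $s\lesssim\eta N^{1-\theta}$.

Now apply Hoeffding's inequality on an $N^{-2}$-net of pairs $(x,t)$. Passing to all pairs costs $O(\eta/N)\lesssim\eta N^{1-\theta}$. ∎

**Proof of Proposition 3.** We may assume that $N$ is large and that $\mu$ has finite support. If $\mu$ has $N'>N$ atoms, at least $N'/2$ of them have weight at most $2/N'$. Apply Lemma 10 to these with $I_y=[0,4/(cN')]$, where $c\le1$ is the constant of that lemma. At least $cN'/2$ weights reach an endpoint. At most $cN'/4$ reach the upper endpoint, since the total mass is one. Thus a fixed fraction of the atoms disappears, at cost $O(N'^{-\theta}\sqrt{\log N'})$. Repeat until at most $N$ atoms remain. The costs sum geometrically.

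If $d\ge4$, continue with the $N'\le N$ atoms whose weights are not multiples of $1/N$, taking $I_y$ between consecutive multiples. A step costs $O(N^{-1}N'^{1-\theta}\sqrt{\log N})$. These costs sum geometrically because $\theta<1$. Round the last $O(1)$ weights, preserving their sum, at cost $O(1/N)$. ∎

**Proof of Corollary 4.** Apply Proposition 3 to the normalized positive and negative parts of $\nu$. Move the atoms to an $N^{-2}$-net of $E$, and round the weights toward zero to multiples of $N^{-3}$. This adds error $O(N^{-2})$ and leaves $e^{O(N\log N)}$ possibilities. For large $k$, take $N=\lfloor ck/\log k\rfloor$. For bounded $k$, take $\mathcal N_k=\{0\}$. ∎

### B.2 Proofs of the Results in Section 4.2

**Proof of Theorem 5.** Each $\phi_a$ is $1$-Lipschitz for $\|\cdot\|_1$, so the scores have sensitivity $2/n$. Round $j$ is therefore $\epsilon_j$-DP, and $\sum_j\epsilon_j\le\epsilon$.

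Let $\Omega_j$ be the event $\phi_{a_j}(\mu_D-\sigma_j)<\rho_j$. The event $\Omega_0$ always holds. On $\Omega_j$, Corollary 4 provides a candidate of score zero in round $j$. So the conditional probability that $\Omega_{j+1}$ fails is at most
$$e^{k_j}e^{-n\epsilon_j\rho_j/8}=e^{-k_j}.$$

On $\Omega_j$ we have $\|\mu_D-\sigma_j\|_\wedge\le a_T+2\rho_j$. We always have $\|\sigma_T-\sigma_j\|_\wedge\le4\rho_j$. Decomposing according to the first failure, and using $e^{-k}\lesssim\mathrm{rad}(k)$, we obtain
$$\mathbb E\|\mu_D-\sigma_T\|_\wedge\le a_T+6\rho_T+6\sum_{j<T}\rho_je^{-k_j}\lesssim\frac1{n\epsilon}+\sum_{j<T}\rho_j\,\mathrm{rad}(k_j).$$
We bound the last sum in three cases.

- If $d\le2$, then $\theta>1$. With $i=T-j$, the sum is $\lesssim(n\epsilon)^{-1}\sum_{i\ge1}2^{(1-\theta)i}i^{3\theta+1/2}\lesssim(n\epsilon)^{-1}$.
- If $d=3$, each of the $T$ terms is $\lesssim T^{5/2}/(n\epsilon)$.
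- If $d\ge4$, then $\theta<1$. The sum is $\lesssim r_d(n\epsilon)\sum_j2^{-(1-\theta)j}(j+1)^{2\theta}\lesssim r_d(n\epsilon)$.

Finally, $\|\hat\mu-\mu_D\|_\wedge\le2\|\sigma_T-\mu_D\|_\wedge+1/(n\epsilon)$. Lemma 2 gives both bounds. ∎

**Proof of Corollary 6.** Compute $\hat\mu$ with budget $\epsilon/2$. Let $\mathcal G_M$ consist of the tuples with at most $M$ points per degree, with all finite coordinates in $[0,2]\cap(n\epsilon)^{-1}\mathbb Z$, and with exactly one infinite death, which occurs in degree zero. Then $\log|\mathcal G_M|\lesssim M\log(n\epsilon)$.

Apply Proposition 1 with budget $\epsilon/2$, loss $\mathrm d_B(\cdot,\mathcal P(D))$ and
$$\pi=\tfrac12[\mathcal P(\hat\mu)]+\sum_{M\ge1}2^{-M-1}\,\mathrm{Unif}(\mathcal G_M).$$
By Lemma 2, we may take $\Delta=2/(mn)$. Using (2.2) with $y=\mathcal P(\hat\mu)$ gives the bounds of Theorem 5. Using it with $y$ equal to a rounding of $\mathcal P(\mu)$, and then applying Lemma 2, gives the remaining bound. ∎

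### B.3 Proof of Theorem 7

**Lemma 11.** *Let $\Gamma\ge1$, and let $\mathcal M$ be $(\epsilon,\delta)$-DP with $\delta\le\epsilon e^{-2\Gamma}/(4\Gamma)$. Suppose random data sets $D,D'$ admit a coupling with $\mathbb EH(D,D')\le\Gamma/\epsilon$. Then the two error probabilities of any test between $\mathcal M(D)$ and $\mathcal M(D')$ sum to at least $e^{-2\Gamma}/4$.*

**Proof.** With probability at least $1/2$, we have $H(D,D')\le2\Gamma/\epsilon$. Condition on such a pair. Group privacy shows that the error probabilities satisfy $1-p'\le e^{2\Gamma}(p+2\Gamma\delta/\epsilon)\le e^{2\Gamma}p+1/2$. Hence $p+p'\ge e^{-2\Gamma}/2$. ∎

All our examples have a heavy atom at a point $a$. For a signed measure $\nu$, put
$$K\nu(x)=\int(|x-a|-|x-y|)_+\,d\nu(y),\qquad F_\nu(x)=|x-a|-K\nu(x).$$
The function $K\nu$ is $2\|\nu\|_1$-Lipschitz. If $\nu\ge0$ and $\|\nu\|_1\le1$, then
$$F_\nu\ \text{ is the DTM of }\ m\nu+(1-m\|\nu\|_1)[a].\tag{B.2}$$
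Indeed, the open ball of radius $|x-a|$ around $x$ has mass at most $m$, and the closed ball has mass at least $1-m\ge m$. So $t=|x-a|$ attains the maximum in (B.1).

**Proof of the bounds $1/(mn\epsilon)$ and $(mn)^{-1/2}$.** Take $|a|=1$ and $\mu_p=(1-p)[a]+p[-a]$, where $3m/4\le p\le m$. By (B.2), its DTM is the minimum of the two convex functions
$$|x-a|\quad\text{and}\quad(1-p/m)|x-a|+(p/m)|x+a|.$$
Their sublevel sets first meet at level $1$. Thus $\mathcal P_0(\mu_p)=\{(0,\infty),(2-2p/m,1)\}$, and
$$\mathrm d_B(\mathcal P_0(\mu_p),\mathcal P_0(\mu_{p'}))\ge|p-p'|/m.$$

If $mn\epsilon\ge8$, we can choose multiples $p,p'$ of $1/n$ that differ by $\lfloor1/\epsilon\rfloor/n$. Lemma 11 applies both to the corresponding data sets and to samples from them. It gives risk $\gtrsim1/(mn\epsilon)$ in both settings.

Next take $p=m$ and $p'=m-\frac14\sqrt{m/n}$. Then $\mathrm{KL}(\mu_{p'}^{\otimes n}\|\mu_p^{\otimes n})\le1/8$, so Le Cam's two-point method gives population risk $\gtrsim(mn)^{-1/2}$. ∎

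It remains to prove the bound $(mn\epsilon)^{-\theta}$ for $d\ge4$, which takes five more lemmas. We work in $B_{2L}$ and rescale at the end. The number $L$ will be large in terms of $d$. **Implied constants do not depend on $L$.**

Put $u=(1,\dots,1)/\sqrt d$ and $a=-Lu$. For a unit vector $v$ and $|s|\le5d$ with $s+Lv\cdot u>0$, let
$$y(v,s)=a+2(s+Lv\cdot u)v.$$
This is the reflection of $a$ in the hyperplane $v\cdot x=s$, and it lies in $B_{2L}$. Taking a difference of squares gives
$$K[y(v,s)](x)=(v\cdot x-s)_+\,W,\qquad W=\frac{4(s+Lv\cdot u)}{|x-a|+|x-y(v,s)|}.\tag{B.3}$$
For $|x|\le L/2$, the weight $W$ is a smooth function of $(x/L,s/L,v)$, and it equals $2v\cdot u$ at $x=0$, $s=0$. Hence $W-2v\cdot u=O((1+|x|)/L)$, and its derivatives in $(x,s)$ of each fixed positive order are $O(1/L)$.

#### Prescribing the DTM on a ball

Let $X=C^{2d+2}(B_{3d})$ and $P\sigma(x)=\int|x-y|\,\sigma(y)\,dy$.

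**Lemma 12.** *There is $r\ge12d$, depending only on $d$, with the following property. For each $g\in X$, some function $\sigma$ supported in $B_r$ satisfies $\int\sigma=0$, $\|\sigma\|_\infty\lesssim\|g\|_X$, and $P\sigma=g$ on $B_{2d}$.*

**Proof.** Fix a smooth cutoff $\chi_0$ that equals $1$ on $B_{2d}$ and is supported inside $B_{3d}$. Let $\Lambda g=-c(-\Delta)^{(d+1)/2}(\chi_0g)$. Its Fourier transform has $L^1$ norm $O(\|g\|_X)$. Away from $B_{3d}$, it is the convolution of $\chi_0g$ with a multiple of $|y|^{-2d-1}$. Therefore
$$|\Lambda g(y)|\lesssim\|g\|_X(1+|y|)^{-2d-1},\qquad\int\Lambda g=0.$$
Insert the identity $|x|=c'\int(1-\cos x\cdot\xi)|\xi|^{-d-1}d\xi$ into the definition of $P$. Fubini's theorem and Fourier inversion give $P\Lambda g=\chi_0g$ for the appropriate $c$.

Form $\Lambda_rg$ by removing the signed mass of $\Lambda g$ outside $B_r$ and spreading it uniformly over $B_r\setminus B_{r/2}$. The difference $\Lambda g-\Lambda_rg$ lives on $|y|\ge r/2$, and $\int|y|\,|\Lambda g-\Lambda_rg|\lesssim r^{-d}\|g\|_X$. So for large $r$, the operator $\Theta=P(\Lambda-\Lambda_r)$ has norm at most $1/2$ on $X$.

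Put $g'=(I-\Theta)^{-1}g$ and $\sigma=\Lambda_rg'$. On $B_{2d}$, we get $P\sigma=g'-\Theta g'=g$. ∎

**Lemma 13.** *There are $c_0>0$ and a smooth function $V\ge0$ vanishing on $B_d$, both depending only on $d$, such that the following holds for large $L$. Let $\|g\|_X\le c_0$, and let $\lambda\ge0$ be a measure on $B_{2L}$ of mass at most $c_0$. Then there is $\nu\ge0$ on $B_{2L}$, with $\|\nu+\lambda\|_1\le0.996$, for which $F=F_{\nu+\lambda}$ satisfies:*

1. *$F=\mathrm{const}+V+g-K\lambda$ on $B_{2d}$;*
2. *$F>F(0)$ outside $B_{2d}\cup B(a,L/4)$;*
3. *$F$ increases along rays from $a$ within $B(a,L/4)$.*

**Proof.** Fix a smooth, radial, compactly supported $\sigma_0\ge0$ that is positive on $B_r$. Let $\varphi$ be its one-dimensional marginal. With $dv$ a suitable multiple of surface measure,
$$P\sigma_0(x)=\int_{v\cdot u>0}\int|v\cdot x-s|\,\varphi(s)\,ds\,dv.$$
Let $0\le\zeta\le1$ be smooth and even, equal to $1$ on $[-d,d]$ and to $0$ outside $[-3d/2,3d/2]$. For small $\kappa>0$, define
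$$V_0(x)=\int_{v\cdot u>0}\int(|v\cdot x-s|-|s|)(1-\zeta)\varphi\,ds\,dv,$$
$$V_\kappa(x)=\int_{0<v\cdot u<\kappa}\int(|v\cdot x-s|-|s|)\,\zeta\varphi\,ds\,dv.$$
By evenness in $s$, the first factor may be replaced by $(|v\cdot x|-|s|)_+$. So both functions are smooth, convex and nonnegative. Moreover, $V_0=0$ on $B_d$, $V_0(x)\ge c_1|x|$ for $|x|\ge2d$ with some $c_1>0$, and $\|V_\kappa\|_X\lesssim\kappa$.

Let $\lambda_\kappa$ be the image under $y(v,s)$ of the measure $\zeta\varphi\,ds\,dv/(v\cdot u)$ on $\{v\cdot u\ge\kappa\}$. By (B.3) and symmetry about $u$,
$$K\lambda_\kappa(x)=\int_{v\cdot u\ge\kappa}\int|v\cdot x-s|\,\zeta\varphi\,ds\,dv+b_0\,u\cdot x+\text{error},$$
where $b_0\ge0$ does not depend on $L$. For fixed $\kappa$, the error is $O(1/L)$ in $X$, and it is $O((1+|x|)^2/L)$ for $|x|\le L/2$.

Choose $0<\eta\le1$ with $\eta(\|\sigma_0\|_1+\|\lambda_\kappa\|_1+b_0)\le0.005$. Define masses $q_\pm>0$ by
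$$q_++q_-=0.99,\qquad q_+-q_-=0.01-\eta(\|\sigma_0\|_1+b_0),$$
and set
$$\nu_0=\eta(\sigma_0+\lambda_\kappa)+q_+[\sqrt L\,u]+q_-[-\sqrt L\,u].$$

For $|x|\le10\sqrt L$, we have $F_{\nu_0}=U+\eta(P\sigma_0-K\lambda_\kappa)$, where
$$U(x)=(0.01-\eta\|\sigma_0\|_1)|x-a|+\sum_\pm q_\pm|x\mp\sqrt L\,u|.$$
The function $U$ is convex, and $\nabla U(0)=\eta b_0u$. Its higher derivatives on $B_{3d}$ are $O(L^{-1/2})$. The linear terms in $F_{\nu_0}$ therefore cancel. With $V=\eta V_0$ and $L$ large, we obtain
$$\|F_{\nu_0}-F_{\nu_0}(0)-V\|_X\lesssim\eta\kappa,$$
$$F_{\nu_0}(x)-F_{\nu_0}(0)\ge\tfrac12c_1\eta|x|\qquad(2d\le|x|\le10\sqrt L).$$

Globally, $F_{\nu_0}$ is $\sum_\pm q_\pm\min\{|x-a|,|x\mp\sqrt Lu|\}$ plus a $0.01$-Lipschitz function. On $B(a,L/4)$, both minima equal $|x-a|$. If $|x|\ge10\sqrt L$ and $|x-a|\ge L/4$, both minima are at least $|x|/5$, while their value at the origin is $\sqrt L\le|x|/10$. For such $x$, it follows that $F_{\nu_0}(x)-F_{\nu_0}(0)\ge0.08|x|$.

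Let $c_0=\eta\kappa$. Apply Lemma 12 to $g+V-F_{\nu_0}+F_{\nu_0}(0)$, obtaining $\sigma$ with $\|\sigma\|_\infty\lesssim\eta\kappa$. Put $\nu=\nu_0+\sigma$. Since $\int\sigma=0$, we have $-K\sigma=P\sigma$ on $B_{2d}$, which gives the first property.

Take $\kappa$ small in terms of $d$. Then $\eta\sigma_0+\sigma\ge0$, and the mass bound holds. The function $K(\sigma+\lambda)$ is $O(\eta\kappa)$-Lipschitz, so the estimates above also give the other two properties. ∎

#### Creating the local minima

Let $\gamma\in(0,1)$ be a small constant depending only on $d$. Put $w=\lfloor1/\epsilon\rfloor/(mn)$, and let $R$ be the largest integer with
$$2^dwR^d\le\gamma/L.\tag{B.4}$$
Set
$$h=1/R,\qquad\alpha=wR^{(d-3)/2},\qquad\beta=R^{-(d+3)/2}\log R.$$
Since $mn\epsilon\ge C$, we may take $R$ large in terms of $L$. The notation $o(\cdot)$ refers to $R\to\infty$ with $L$ fixed. Note that $\alpha\le R^{-(d+3)/2}$ and $\beta=o(h^2)$.

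For $v\cdot u\ge1/\sqrt d$ and $\tau\in[0,1)$, divide $I=[h\tau-4d,h\tau+4d]$ into intervals of length $h$. Call their midpoints the *nodes* of $(v,\tau)$. Define
$$\lambda_{v,\tau}=h\sum_{\text{nodes }s}[y(v,s)],\qquad\bar\lambda_{v,\tau}=\int_I[y(v,s)]\,ds.$$

**Lemma 14.** *We have $\|K\bar\lambda_{v,\tau}\|_X\lesssim1$. On $B_{3d}$,*
$$K\bar\lambda_{v,\tau}-K\lambda_{v,\tau}=(v\cdot u)\operatorname{dist}(v\cdot x,\,h\tau+h\mathbb Z)^2+\mathcal E(x),$$
*where $|\mathcal E|\lesssim h^2/L$ and $\operatorname{Lip}\mathcal E\lesssim h/L$.*

**Proof.** The first claim follows from $K\bar\lambda_{v,\tau}(x)=\int_{\min I}^{v\cdot x}(v\cdot x-s)W\,ds$.

Let $t\in h\tau+h\mathbb Z$ be nearest to $v\cdot x$. The difference equals $\int_t^{v\cdot x}(v\cdot x-s)W\,ds$ plus the midpoint-rule error for $s\mapsto(v\cdot x-s)W$ on $[\min I,t]$. With $2v\cdot u$ in place of $W$, the first term is $(v\cdot u)(v\cdot x-t)^2$ and the second vanishes. With $W-2v\cdot u$ in place of $W$, both terms are $O(h^2/L)$. Their gradients are $O(h/L)$ on each slab where $t$ is constant. Since $\mathcal E$ is continuous, the Lipschitz bound follows. ∎

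#### Choosing where to hide the signs

Let $Q=[0,1]^d$ and $\mathcal L=h\mathbb Z^d\cap Q$, and let $e_1,\dots,e_d$ be the standard basis. For $z\in\mathcal L$, define the cell $C_z=z+[-h/2,h/2]^d$ and the point $x_z=z-he_1/8$. Let
$$\psi(t)=\sum_{i=0}^d(-1)^i\binom di(t-i)_+.$$
This function is supported on $[0,d]$ and equals $t$ on $[0,1]$. Its Fourier transform vanishes to order $d-2$ at zero.

Given pairs $(v_j,\tau_j)$ for $1\le j\le R^{d-1}$, define a matrix $A$ as follows. Its rows are indexed by $\mathcal L$. Its columns are the pairs $\iota=(j,s)$ such that $s,s+h,\dots,s+dh$ are nodes of $(v_j,\tau_j)$. Its entries are
$$A_{z,\iota}=2R^{-(d-1)/2}(v_j\cdot u)\,\psi\big((v_j\cdot x_z-s)/h\big).$$

**Lemma 15.** *The pairs can be chosen, with $v_j\cdot u\ge1/2$, so that the following holds. For every $\mathcal Z\subset\mathcal L$ with $|\mathcal Z|\ge R^d/2$, there is a set $S$ of columns with $|S|\gtrsim R^d$ such that $|A_{\mathcal Z,S}\,\omega|\gtrsim|\omega|$ for all $\omega\in\mathbb R^S$.*

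**Proof.** The periodic function $\sum_{i\in\mathbb Z}\psi(t+i)^2$ is continuous and positive. So every row has norm $\gtrsim1$, for any choice of pairs.

Draw the pairs independently. Let $\tau_j$ be uniform, and let $v_j$ independently have a fixed smooth density supported in $\{v\cdot u\ge1/2\}$. Write $z-z'=h\rho\,\mathbf e$ with $\rho\ge0$ and $|\mathbf e|=1$. Then $(AA^\top)_{zz'}$ is the average of $R^{d-1}$ independent copies of a bounded variable $Z$ that vanishes unless $\rho|v\cdot\mathbf e|\le d$. Hence $\mathbb EZ^2\lesssim(1+\rho)^{-1}$.

Averaging over $\tau$ gives
$$\mathbb EZ=\mathbb E\big[4(v\cdot u)^2\,\Psi(\rho\,v\cdot\mathbf e)\big],\qquad\Psi(t)=\int\psi(s)\psi(s+t)\,ds.$$
The function $\Psi$ is supported on $[-d,d]$. Its moments of orders $0,\dots,d-1$ vanish, because $\hat\Psi=|\hat\psi|^2$ vanishes to order $2d-4\ge d$. The weighted density of $v\cdot\mathbf e$ is smooth on $[-1/2,1/2]$, uniformly in $\mathbf e$. Taylor expansion therefore gives $|\mathbb EZ|\lesssim(1+\rho)^{-d-1}$. Thus the Frobenius norm satisfies
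$$\mathbb E\|AA^\top\|_F^2\lesssim\sum_{z,z'}\Big((1+\rho)^{-2d-2}+\frac{R^{1-d}}{1+\rho}\Big)\lesssim R^d.$$
Fix pairs for which $\|AA^\top\|_F^2\lesssim R^d$.

The eigenvalues of $A_{\mathcal Z}A_{\mathcal Z}^\top$ have sum at least $cR^d$ and sum of squares at most $CR^d$. Those above $2C/c$ therefore sum to at most $cR^d/2$. Let $\Pi$ project onto the remaining eigenspaces, and put $B=\Pi A_{\mathcal Z}$. Then $\|B\|_{\rm op}\lesssim1$ and $\|B\|_F^2\gtrsim R^d$.

By restricted invertibility (Spielman and Srivastava, 2012, Theorem 2), any matrix $B$ with $N$ columns has at least $\lfloor\|B\|_F^2/(4\|B\|_{\rm op}^2)\rfloor$ columns whose least singular value is at least $\|B\|_F/(2\sqrt N)$. Here $N\le8dR^d$, and $|A_{\mathcal Z,S}\,\omega|\ge|B_S\,\omega|$. ∎

Fix these pairs, and set
$$\lambda'=\frac{2^dw}{h}\sum_j\lambda_{v_j,\tau_j}.$$
This measure places mass $2^dw$ at $y(v_j,s)$ for every $j$ and every node $s$.

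#### Recognizing the minima in the diagram

**Lemma 16.** *There are a measure $\nu_*\ge\lambda'$ on $B_{2L}$ of mass at most $0.996$, a set $\mathcal Z\subset\mathcal L$ with $|\mathcal Z|\ge R^d/2$, and real-valued functions $\hat b_z$ of diagrams, with the following property. If $\tilde F$ is continuous on $B_{2L}$ and $\|\tilde F-F_{\nu_*}\|_\infty\le\gamma\beta$, then for each $z\in\mathcal Z$:*

*(a) all minimizers of $\tilde F$ on $C_z$ lie within $O(h/L)$ of $x_z$;*

*(b) $|\hat b_z(\mathcal Q)-\min_{C_z}\tilde F|\le\mathrm d_B(\mathcal Q,\mathrm{Dgm}_0(\tilde F))$ for every diagram $\mathcal Q$ for which the right side is less than $\gamma\beta$.*

**Proof.** *Step 1: The function.* Let $J=\lceil\log R\rceil$. Divide $Q$ into cubes of side $1/J$, with centers $o_1,\dots,o_{J^d}$. Fix a smooth $0\le\chi\le1$ that is supported in $(-1/2,1/2)^d$ and equals $1$ on a concentric cube $Q'$ of volume $0.9$. Call $o_i+Q'/J$ the $i$th *terrace*.

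For a polynomial $p$ of degree at most two with coefficients in $[-1,1]$, define
$$G(x)=\sum_i\chi(J(x-o_i))\Big[-i\sqrt h+\frac h4(x-o_i)_1+\frac h{LJ}\,p(J(x-o_i))\Big].$$
Then $\|G\|_X=o(1)$. Let $\lambda=\gamma\sqrt d\sum_{i=1}^d\lambda_{e_i,0}+\lambda'$, and let $\bar\lambda$ be the same combination of the measures $\bar\lambda_{v,\tau}$. By (B.4), both $\|\lambda\|_1$ and $\|K\bar\lambda\|_X$ are $O(\gamma)$.

For small $\gamma$, Lemma 13 applies with $g=K\bar\lambda+\gamma G$. Let $\nu_*=\nu+\lambda$ and $\Phi=(F_{\nu_*}-\mathrm{const})/\gamma$. By Lemma 14 and (B.4), on $B_{2d}$ we have
$$\Phi=V/\gamma+\operatorname{dist}(x,h\mathbb Z^d)^2+G+\mathcal E,\tag{B.5}$$
where $|\mathcal E|\lesssim h^2/L$, $\operatorname{Lip}\mathcal E\lesssim h/L$, and $\mathcal E$ does not depend on $p$. Normalize $\tilde F$ in the same way to obtain $\tilde\Phi$, so that $\|\tilde\Phi-\Phi\|_\infty\le\beta$.

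*Step 2: A diagram point for most cells.* Call $z$ *good* if $C_z$ and $C_z-he_1$ lie in one terrace. There are $(0.9-o(1))R^d$ good points. On a terrace, $\Phi$ equals $\operatorname{dist}(x,h\mathbb Z^d)^2+hx_1/4$ up to an $O(h/L)$-Lipschitz function. On a good cell it therefore equals $|x-x_z|^2$ up to such a function.

Put $b_z=\min_{C_z}\Phi$ and $t_z=\min_{\partial C_z}\Phi$. One facet of $C_z$ is at distance $3h/8$ from $x_z$, and the others are at distance at least $h/2$. So the minimizers for $b_z$ lie within $O(h/L)$ of $x_z$. Those for $t_z$ lie on that facet, within $O(h/L)$ of $s_z=z-he_1/2$. Also,
$$t_z-b_z=(9/64+O(1/L))h^2.$$
Since $\beta=o(h^2)$, the same localization on $C_z$ holds for $\tilde\Phi$. This proves (a).

Let $s^*$ attain $t_z$. For $-5/8\le t\le3/8$,
$$\Phi(s^*+the_1)-t_z=h^2\big(t^2-|t|+t/4+O(|t|/L)\big)\le0.$$
The end $t=3/8$ of this segment is within $O(h/L)$ of $x_z$. It is therefore joined to any minimizer of $\tilde\Phi$ on $C_z$ by a segment on which $\Phi<t_z$. At the other end, $\Phi=b_z-h^2/4+O(h^2/L)$. Lemma 9(a) now shows that
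$$\mathrm{Dgm}_0(\tilde\Phi)\ \text{ contains }\ \big(\min\nolimits_{C_z}\tilde\Phi,\ t\big)\ \text{ with }\ |t-t_z|\le\|\tilde\Phi-\Phi\|_\infty.\tag{B.6}$$
In particular, $(b_z,t_z)\in\mathrm{Dgm}_0(\Phi)$.

*Step 3: Separating these points.* Say that distinct good points $z,z'$ *collide* if $|b_z-b_{z'}|\le8\beta$ and $|t_z-t_{z'}|\le8\beta$. On terrace $i$ we have $b_z=-i\sqrt h+O(h)$, so collisions occur only within a terrace. Draw the coefficients of $p$ independently and uniformly from $[-1,1]$.

Fix good $z,z'$ in one terrace, with midpoint $o$. Write $z'-z=\rho\,\mathbf e$, where $|\mathbf e|=1$ and $\rho\ge h$. Let
$$\pi_1(x)=\mathbf e\cdot(x-o),\qquad\pi_2(x)=(x-o)_1\,\pi_1(x).$$
Suppose that two choices of $p$ both make $z,z'$ collide, and that the resulting functions differ on the terrace by $\pi=\kappa_1\pi_1+\kappa_2\pi_2$.

The change of a minimum lies between the values of $\pi$ at the old and new minimizers. By the intermediate value theorem, the changes of $b_z,b_{z'},t_z,t_{z'}$ are thus values of $\pi$ at points $x,x',s,s'$ within $O(h/L)$ of $x_z,x_{z'},s_z,s_{z'}$, respectively. Hence
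$$|\pi(x')-\pi(x)|\le16\beta,\qquad|\pi(s')-\pi(s)-\pi(x')+\pi(x)|\le32\beta.$$

In the first expression, $\pi_1$ contributes $\rho+O(h/L)$. The function $\pi_2$ contributes $O(h\rho)$, because $\pi_2(z)=\pi_2(z')$. In the second expression, $\pi_1$ contributes $O(h/L)$, and $\pi_2$ contributes $-\frac38h\rho(1+(\mathbf e\cdot e_1)^2)+O(h\rho/L)$. Therefore
$$|\kappa_1|\rho\lesssim\beta+|\kappa_2|h\rho,\qquad|\kappa_2|h\rho\lesssim\beta+|\kappa_1|\rho/L.$$
For large $L$, this gives $|\kappa_1|\lesssim\beta/\rho$ and $|\kappa_2|\lesssim\beta/(h\rho)$.

Adding $\pi$ on the terrace amounts to adding $(L\kappa_1/h)p_1+(L\kappa_2/(hJ))p_2$ to $p$, where $p_1,p_2$ are fixed polynomials with bounded coefficients. So for every $p_0$, the pairs $(c_1,c_2)\in[0,1]^2$ for which $p_0+c_1p_1+c_2p_2$ is an admissible colliding choice have area $\lesssim L^2\beta^2/(Jh^3\rho^2)$. This set is empty unless $p_0$ has bounded coefficients. Integrating over $p_0$ gives
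$$\mathbb P(z,z'\text{ collide})\lesssim\frac{L^2\beta^2}{Jh^3\rho^2}.$$

Within a terrace, $\sum_{z'\ne z}|z-z'|^{-2}\lesssim R^dJ^{2-d}$. The probability that $z$ collides with any point is therefore
$$\lesssim L^2\beta^2R^{d+3}J^{1-d}\le L^2J^{3-d}=o(1).$$
Fix $p$ for which $(0.9-o(1))R^d$ good points have no collision.

*Step 4: Counting the other diagram points.* By (B.5), we have $\Phi\ge-O(h^2)$ on $B_{2d}\setminus Q$ and at the origin. Lemma 13 then gives $\{\Phi\le-\sqrt h/2\}\subset Q\cup B(a,L/4)$.

The $(R+1)^d$ cells cover $Q$ and lie in $B_d$. On each cell, $\Phi$ is within $O(h^2/L)$ of the convex function $|x-z|^2+G$. In $B(a,L/4)$, any two points are joined through $a$ without exceeding the larger of their values. By Lemma 9(b), at most $(R+1)^d+1$ diagram points have birth below $-\sqrt h/2$ and persistence above $h^2/10$.

For each good $z$ without collisions, consider the $\ell_\infty$ ball of radius $4\beta$ around $(b_z,t_z)$. These balls are disjoint, each contains a diagram point, and all diagram points in them were just counted. So at most $(0.1+o(1))R^d$ of them contain a second point. Let $\mathcal Z$ index the others. Then $|\mathcal Z|\ge R^d/2$.

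*Step 5: Reading a birth time.* Work in the normalized scale. Let $z\in\mathcal Z$, and suppose $\mathrm d_B(\mathcal Q,\mathrm{Dgm}_0(\tilde\Phi))<\beta$. Then $\mathrm d_B(\mathcal Q,\mathrm{Dgm}_0(\Phi))<2\beta$. So $\mathcal Q$ has exactly one point within $2\beta$ of $(b_z,t_z)$. Define $\hat b_z(\mathcal Q)$ to be its birth, and define it arbitrarily when there is no unique such point. Every matching of cost below $\beta$ pairs this point with the point in (B.6). Undoing the normalization gives (b). ∎

#### Reconstruction

**Proof of the bound $(mn\epsilon)^{-\theta}$ for $d\ge4$.** *The data sets.* Add mass less than $w$ at $a$ so that $\nu_*-\lambda'$ has mass in $w\mathbb Z$. This does not affect $K$. By Proposition 3, we can replace the resulting measure with atoms of mass $w$, changing $K$ on $B_{2L}$ by
$$O\big(Lw^\theta\sqrt{\log(1/w)}\big)=o(\beta).$$
Adding back $\lambda'$ gives a measure $\nu_1\ge\lambda'$ of mass at most $1$, with weights in $w\mathbb Z$, such that $\|F_{\nu_1}-F_{\nu_*}\|_\infty\le\gamma\beta/2$.

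Take $\mathcal Z$ from Lemma 16 and $S$ from Lemma 15, and abbreviate $A_{\mathcal Z,S}$ to $A$. For $\iota=(j,s)\in S$ and $\omega\in\{-1,1\}^S$, put
$$\varrho_\iota=w\sum_{i=0}^d(-1)^i\binom di[y(v_j,s+ih)],\qquad\nu_\omega=\nu_1+\sum_{\iota\in S}\omega_\iota\varrho_\iota.$$
We have $\sum_\iota|\varrho_\iota|\le\lambda'$, and each $\varrho_\iota$ has total mass zero. Also, $mw=\lfloor1/\epsilon\rfloor/n$. So the measure associated with $\nu_\omega$ in (B.2) is the empirical measure of a data set $D_\omega$ of size $n$.

Assign the records representing $m(|\varrho_\iota|+\omega_\iota\varrho_\iota)$ to fixed positions in this data set. Flipping one sign then changes at most $2^d/\epsilon$ records. The DTM of $D_\omega$ is $F_{\nu_1}-\xi$, where $\xi=\sum_\iota\omega_\iota K\varrho_\iota$.

*The effect of the signs.* Let $\omega$ be uniform. For a function $\varphi$ on an interval, its $d$th differences along a grid of mesh $h$ have absolute sum $O(\operatorname{Var}\varphi)$, where $\operatorname{Var}$ denotes total variation. If $\varphi$ is Lipschitz, this sum is also $O(h\operatorname{Var}\varphi')$. We apply these facts three times, separately for each of the $R^{d-1}$ directions.

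First, for any $x$, the map $s\mapsto K[y(v,s)](x)$ is the positive part of a concave $2$-Lipschitz function. Its derivative has variation $O(1)$, so
$$\sum_\iota K\varrho_\iota(x)^2\lesssim R^{d-1}w^2h^2=\alpha^2.$$
The function $\xi$ is $2$-Lipschitz. Hoeffding's inequality on an $\alpha$-net of $B_{2L}$ shows that, with probability $1-o(1)$,
$$\|\xi\|_\infty\le C\alpha\sqrt{\log R}\le\gamma\beta/2.\tag{B.7}$$

Second, the derivative of $s\mapsto(v\cdot x_z-s)_+(W-2v\cdot u)$ has variation $O(1/L)$. So
$$\sum_\iota\big(K\varrho_\iota(x_z)-\alpha A_{z,\iota}\big)^2\lesssim\alpha^2/L^2.$$

Third, for $x\in B_{2d}$, the $x$-gradient of (B.3) has variation $O(1)$ in $s$. Integrating along segments gives
$$\sum_\iota\big(K\varrho_\iota(x)-K\varrho_\iota(x')\big)^2\lesssim\alpha^2|x-x'|^2/h^2\qquad(x,x'\in B_{2d}).$$

Let $\eta_z$ be the supremum of $|\xi(x)-\alpha(A\omega)_z|$ over the ball of radius $O(h/L)$ around $x_z$ given by Lemma 16(a). The last two bounds and Dudley's inequality for Rademacher processes yield
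$$\mathbb E\eta_z^2\lesssim\alpha^2/L^2.\tag{B.8}$$

*The attack.* Let $\mathcal Q$ be the output of $\mathcal M$ on $D_\omega$. For the population bound, let it instead be the output on $n$ independent samples from $\mu_{D_\omega}$. In either case, suppose that
$$\mathbb E\,\mathrm d_B(\mathcal Q,\mathcal P_0(D_\omega))\le\alpha/L\quad\text{for every }\omega.$$
By Markov's inequality and (B.8), with probability $1-O(L^{-1/2})-o(1)$ we have (B.7) together with
$$\mathrm d_B(\mathcal Q,\mathcal P_0(D_\omega))\le\alpha/\sqrt L,\qquad\sum_{z\in\mathcal Z}\eta_z^2\le R^d\alpha^2/L.$$

On this event, Lemma 16 applies to both $F_{\nu_1}$ and $F_{\nu_\omega}$. The difference of their minima on $C_z$ lies between the values of $\xi$ at their minimizers. It is therefore within $\eta_z$ of $\alpha(A\omega)_z$. Define
$$Y_z=\frac{\min_{C_z}F_{\nu_1}-\hat b_z(\mathcal Q)}{\alpha},$$
which depends on the data only through $\mathcal Q$. Then $|Y-A\omega|^2\lesssim R^d/L$.

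Let $\hat\omega\in\{-1,1\}^S$ minimize $|Y-A\hat\omega|$. Lemma 15 gives $|\hat\omega-\omega|^2\lesssim|S|/L$ on the same event. So the expected fraction of incorrect signs is $O(L^{-1/2})+o(1)$.

On the other hand, inputs that differ in one sign can be coupled at expected Hamming distance at most $2^d/\epsilon$, in both settings. By Lemma 11, each sign is guessed incorrectly with probability at least $e^{-2^{d+1}}/8$. This is a contradiction once $L$ is large in terms of $d$ and $R$ is large in terms of $L$.

Fix such an $L$, and rescale $B_{2L}$ to $E$. Both worst-case risks are at least $\alpha/(2L^2)$. Since $L$ now depends only on $d$, the definition of $R$ gives
$$\frac{\alpha}{2L^2}\ge c\,w^{1-(d-3)/(2d)}=c\,w^\theta\ge c'(mn\epsilon)^{-\theta}.$$
Together with the two-point bounds, this proves Theorem 7. ∎
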